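# Picard–Lindelöf Rates for Policy Simulation in Supply Chain RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Picard iteration of Farias, Gijsbrechts, Khojandi, Peng and Zheng simulates a fulfillment policy on $T$ orders in parallel. It is known to converge in $J+1$ iterations on a network of $J$ nodes. Its namesake for differential equations converges at the rate $\Lambda^k/k!$ in every dimension. We show that this rate survives the discontinuous dynamics of fulfillment. If inventory is placed at random, with $\Lambda$ units per product on average, then for any orders, capacities and bid prices, the output after $k$ iterations is exact except with probability $T\Lambda^k/k!$. For constant $\Lambda$ this gives $O(\log T/\log\log T)$ iterations for any number of nodes, and the bound is tight. Softmax policies with ample inventory obey a similar bound. Warm starts can hurt: a cache with a single wrong entry can need exponentially more iterations than an empty one. From an arbitrary cache we prove a deterministic factorial rate, which gives $O(J\log(2+T/J))$ iterations, and we show that the dependence on $T$ cannot be removed.

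## 1. Introduction

Training a fulfillment policy by reinforcement learning requires simulating it repeatedly on millions of orders, and each decision changes the state seen by the next. Farias et al. [1] parallelize this task with the *Picard iteration*. Each process evaluates the policy on its own orders and reads the other decisions from a cache, which is refreshed after every pass. For the Fulfillment Optimization (FO) problem with $J$ nodes, they prove that $J+1$ iterations suffice. With $M$ processes the speedup is then about $M/J$.

### 1.1 Counting Nodes Falls Short

The proof in [1] certifies one exhausted node per iteration. It promises little when $J$ is comparable to $M$, as for a retailer that ships from thousands of stores. Their general theorem also requires an empty initial cache and a partition that keeps each product in one process. Their experiments use random partitions as well and, in environments outside supply chain, warm starts.

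The classical Picard iteration suggests a different guarantee. For a differential equation, $k$ iterations multiply the initial error by at most $\Lambda^k/k!$, where $\Lambda$ is the Lipschitz constant times the horizon. This holds in every dimension and from every initial guess. Fulfillment has no useful Lipschitz constant, since one missing unit in the cache can change arbitrarily many decisions in the next pass. We ask whether the Picard iteration nonetheless converges at a factorial rate, and what plays the role of $\Lambda$.

### 1.2 This paper: factorial rates

All of our results concern the algorithm of [1] without modification.

*A rate independent of the network size:* For greedy and bid-price policies with randomly placed inventory, $\Lambda$ is the number of units per product (Theorem 3.1). Orders, rewards and capacities may be adversarial. The resulting iteration count,
$$\Theta\Big(\Lambda+\frac{\log T}{\log(2+\Lambda^{-1}\log T)}\Big),\tag{1}$$
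is tight (Theorem 4.1). An arbitrary partition at most squares it.

*Stochastic policies:* With ample inventory, the randomness of a softmax policy can replace random placement. If the logits have bounded range, then $\Lambda=O(\log J)$ (Theorem 3.4).

*Warm starts:* On some instances covered by Theorem 3.1, the empty cache converges in $O(\log J/\log\log J)$ iterations, while a cache with one wrong entry takes more than $J$ (Theorem 5.1). Every cache still converges at a factorial rate for all policies considered in [1], with $\Lambda$ a harmonic sum of remaining capacities (Theorem 5.2). The iteration count is then no longer independent of the horizon, even for two nodes (Proposition 5.3).

### 1.3 Related literature

*Parallel-in-time simulation:* Picard and Newton iterations are widely used for smooth dynamics [2, 3]. Grazzi and Zanella [4] analyze a discontinuous Picard map for Metropolis chains, using smoothness of the target distribution. For FO we know of no published improvement on the bound in [1].

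*Deferred acceptance:* From the empty cache, the iteration for a greedy policy is a form of deferred acceptance [5] in which applicants skip options already closed to them. Such procedures appear in [6, 7, 8]. Under a common priority order, [8] bounds the number of rounds by the number of applicants. We borrow one-at-a-time proposals from McVitie and Wilson [9], and the use of deferred decisions along rejection chains from [10, 11, 12]. Those analyses draw each applicant's preferences independently. Our main difficulty is that all orders for a product share its random inventory, so that different iterations expose the same units at different times.

*Parallel greedy algorithms:* Greedy independent set and matching have small parallel depth on random graphs [13] and under a random order [14, 15]. Random proposals find an approximate matching in $O(\log n/\log\log n)$ rounds [16]. Here the arrival order is adversarial and a prescribed outcome must be reproduced exactly.

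## 2. Model and algorithm

We use the FO model of [1] with integer data. Node $j\in[J]$ starts with capacity $c_j$ and with $x_{ij}$ units of product $i$. Order $t\in[T]$ asks for one unit of product $i(t)$, and $T_i=\{t:i(t)=i\}$. The policy selects either a node with positive capacity and positive inventory of $i(t)$, consuming one unit of each, or the null action $0$. Let $a^*$ be the sequence of actions in the serial simulation.

**The Picard iteration:** The orders are partitioned among processes. In a *product partition*, each $T_i$ lies within one process. In iteration $k\ge1$, every process runs through all orders from the initial state. On its own orders it evaluates the policy. On any other order $t$ it applies the cached action $\alpha^{k-1}_t$ if that is feasible, and $0$ otherwise. The new entry $\alpha^k_t$ is the action taken by the owner of $t$. We study
$$K=\min\{k:\alpha^k=a^*\}.$$
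One further iteration detects convergence. Until Section 5 the initial cache is *empty*, meaning $\alpha^0\equiv0$.

**Policies:** We call a policy *regular* if it satisfies the three assumptions of [1], which we read as applying to the decision $0$ as well.

- *Inventory independence.* The decision does not depend on inventories of other products.
- *Consistency.* Changing the state of an unchosen node leaves the decision unchanged or moves it to that node.
- *Monotonicity.* The decision is unchanged by adding inventory at the chosen node, or by adding capacity at a node with positive capacity.

A *ranking policy* gives each order a strict ranking $\succ_t$ of $[J]\cup\{0\}$ and selects its best feasible option. Greedy policies are of this form, as are policies with state-independent bid prices.

When all $x_{ij}\le1$, every regular policy is a ranking policy. Its decision then depends only on the feasible set and survives the removal of an unchosen node. Repeatedly removing the chosen node produces the ranking.

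## 3. Picard Iteration from the Empty Cache

Fix the orders, their rankings and the capacities. Only the inventories are random.

**Assumption 1 (Random placement):** There are numbers $p_1,\dots,p_J$ such that for all $i$, $j$ and $n\ge0$,
$$\Pr\big(x_{ij}>n\mid x_{ij}\ge n,\ \text{all other inventories}\big)\le p_j .$$

Independent Bernoulli or Poisson inventories with means at most $p_j$ satisfy this. When the means equal $p_j$, the sum $\Lambda=\sum_jp_j$ is the expected number of units of a product. Write $e_k(p)=\sum_{A\subseteq[J],\,|A|=k}\prod_{j\in A}p_j$.

**Theorem 3.1.** *For a ranking policy under Assumption 1, every product partition satisfies*
$$\Pr(K>k)\le T\,e_k(p)\le T\,\frac{\Lambda^k}{k!}.$$
*An arbitrary partition satisfies $\Pr(K>k^2)\le2T\,e_k(p)$.*

**Speedup:** For constant $\Lambda$ and balanced product partitions, the speedup is of order $M\log\log T/\log T$ in the cost model of [1]. The experiments there have $T=3\times10^6$ and $2.4$ units per product. For Poisson placement with that mean, Theorem 3.1 gives $K\le18$ with probability above $0.996$, for every $J$.

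**Deterministic inventories:** Any fixed inventories satisfy Assumption 1 with $p_j=1$. Since $e_{J+1}=0$, the theorem recovers $K\le J+1$ for ranking policies, and it gives $K\le(J+1)^2$ for every partition.

Few units per product do not suffice without randomness. Take unit capacities and $J$ orders, each with its own product and process. Stock order $1$ at node $1$. Stock order $t\ge2$ at nodes $t-1$ and $t$, preferred in that order. Then each iteration corrects one order, and $K=J$.

### 3.1 Displacement chains

A *profile* $\beta$ assigns each order a *request* $\beta_t\in[J]\cup\{0,\top\}$. The placeholder $\top$ is ranked above everything. Write $\beta\preceq\gamma$ if $\beta_t\preceq_t\gamma_t$ for all $t$. Define
$$n_{ij}(\beta,t)=\#\{u\in T_i:u<t,\ \beta_u=j\},\qquad y_{ij}(\beta,t)=\min\{x_{ij},n_{ij}(\beta,t)\}.$$
Under $\beta$, node $j$ is

- *empty for $t$* if $y_{i(t)j}(\beta,t)=x_{i(t)j}$;
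- *full at $t$* if $\sum_iy_{ij}(\beta,t)\ge c_j$;
- *blocked for $t$* if either holds.

The option $\top$ is always blocked and $0$ never is. An order is blocked if its own request is blocked for it. If $\beta$ is replayed with infeasible requests dropped, the nodes infeasible for $t$ are exactly those blocked for $t$.

We compare the Picard iteration with the following *chain process*. It starts from $\gamma\equiv\top$ with one token on each order, and proceeds in rounds. Let $\bar\gamma$ denote the profile at the start of the current round. An option is *barred* for $t$ if it is $\top$, or is empty for $t$ under the current $\gamma$, or is full at $t$ under $\bar\gamma$. Thus inventory information is current, while capacity information dates from the start of the round.

In each round the remaining tokens take one *turn* each, in a fixed order. A turn consists of one or more *moves*:

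1. The order $t$ carrying the token changes its request to its best option that is not barred.
2. Among $t$ and the previously unblocked orders, at most one is now blocked. If there is none, the token is removed. Otherwise it passes to that order $t'$.
3. If the node requested by $t'$ is empty for $t'$, the turn continues with a move of $t'$. Otherwise the turn ends and the token *survives*.

The next two lemmas hold for every instance. They are proved in the Appendix.

**Lemma 3.2.** *The chain process is well defined. Tokens sit exactly on the blocked orders and never pass to an earlier order. Moreover:*

*(a) A node that is full at $v$ stays full at $v$. A move can decrease $y_{ij}(\gamma,v+1)$ only if $j$ is full at $v$ under $\bar\gamma$.*

*(b) If a token starts a round at order $t$, then under $\bar\gamma$ every node full at $t+1$ is full at $t$.*

*(c) Suppose a turn starts from profile $\gamma$ at an order of product $i$, and the token survives at an order $t'$ with request $j$. Then $j$ is not full at $t'$ under $\bar\gamma$, it is full at $t'+1$ under $\gamma$, and $y_{ij}(\gamma,t'+1)<x_{ij}$.*

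**Lemma 3.3.** *Suppose no token survives round $k$. Then $K\le k$ for every product partition. For an arbitrary partition, $K\le(L+1)k$, where $L=\max_i\#\{j:0<x_{ij}<|T_i|\}$.*

It remains to bound the lifetime of one token.

### 3.2 The special case of ample inventory

Suppose first that inventory never binds and that the randomness comes from the policy. A *softmax policy* selects the feasible option maximizing $\ln\lambda_{tj}+g_{tj}$. The weights $\lambda_{tj}$ are fixed. The $g_{tj}$ are independent standard Gumbel variables, drawn once and used in all iterations.

**Theorem 3.4.** *Let $J\ge2$ and $x_{ij}\ge|T_i|$ for all $i,j$. Suppose that $0<w_j\le\lambda_{tj}\le Rw_j$ for all orders $t$ and nodes $j$, with $\lambda_{t0}\ge0$ arbitrary. Put $\Lambda_{\rm soft}=R\ln(\sum_jw_j/\min_jw_j)$. Then for every partition and $k\ge1$,*
$$\Pr(K>k+1)\le T\,(e\Lambda_{\rm soft}/k)^k .$$

*Proof.* No node is ever empty, so $L=0$ and each turn is one move. Consider a turn at order $t$. Let $S$ be the set of nodes not barred for $t$, and put $w(S)=\sum_{j\in S}w_j$.

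So far the process has learned only the best options of $t$ in a decreasing sequence of sets, each excluding the earlier answers. Gumbel rankings follow the Plackett–Luce law: given the best option of a set, the remaining options are ranked by the same law. So, given the past, $t$ requests $j\in S$ with probability at most $Rw_j/w(S)$.

Order the nodes of $S$ by the first time they are full under the current profile, with never-full nodes last. Let $S_{>j}$ be the set of nodes after $j$. Suppose $t$ requests $j$ and the token survives at $t'$. By Lemma 3.2(c), $j$ and all nodes before it are full at $t'+1$. By (a) and (b), the set $S'$ for the token's next turn lies in $S_{>j}$.

Put $S'=\emptyset$ if the token is removed. For $\theta>0$ and nonempty $S$,
$$\mathbb E[w(S')^\theta\mid\text{past}]\le\frac R{w(S)}\sum_{j\in S}w_j\,w(S_{>j})^\theta\le\frac R{w(S)}\int_0^{w(S)}s^\theta\,ds\le\frac R\theta\,w(S)^\theta .$$
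A token that survives $k+1$ turns has a nonempty set after $k$ turns. By Markov's inequality, this has probability at most $e^{\theta\Lambda_{\rm soft}/R}(R/\theta)^k$. Take $\theta=Rk/\Lambda_{\rm soft}$, sum over the tokens and apply Lemma 3.3. ∎

### 3.3 The general setting

By Lemma 3.2(c), a token survives only if its product has an unused unit at a node when that node fills. We want to charge a factor $p_j$ for this event. Exposing the inventories round by round does not work, because a later order may have revealed the unit in an earlier round. We therefore expose all rounds only up to the position of one token.

**Proof of Theorem 3.1.** Fix a token. We show that it survives $k$ turns with probability at most $e_k(p)$.

*Exposing the inventories.* Regard each $x_{ij}$ as a pile from which an observer tries to draw one unit at a time. What the observer knows about each pile is a lower bound or the exact size. By Assumption 1, each attempted draw at node $j$ succeeds with conditional probability at most $p_j$.

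A move depends only on the requests of earlier orders, and tokens never travel backward. So the observer can compute the process *through order $v$*, meaning all moves of orders $1,\dots,v$ up to a given turn, without looking at later orders.

This computation draws a unit only when it must decide whether a node is empty for some $u\le v$. That happens when $u$ already requests the node, or when $u$ reaches it in scanning its ranking, skipping nodes full under $\bar\gamma$. In both cases, if the node is not empty then $u$ holds a request there afterward. Hence:

$(*)$ The number of units this computation draws from pile $(i,j)$ is the largest value that $y_{ij}(\cdot,v+1)$ has taken so far.

*Probing.* Suppose the fixed token is about to start a turn at $t\in T_i$, from profile $\gamma$. We maintain the invariant that the observer has not yet looked past order $t$. For $v=t,t+1,\dots,T$, the observer does the following.

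- It computes all earlier turns, of all tokens, through order $v$.
- It *probes* each node $j$ that is full at $v+1$ under $\gamma$, is not full at $v$ under $\bar\gamma$, and has never been probed. A probe is an attempt to draw one more unit from pile $(i,j)$.

The scan stops at the first successful probe. The observer then computes the process, now including the present turn, through orders $v,v+1,\dots$ until it sees the token survive. It halts if no probe succeeds or the token is removed.

Consider a probe of $j$ at $v$. Since $j$ is not full at $v$ under $\bar\gamma$, Lemma 3.2(a) shows that $y_{ij}(\cdot,v+1)$ has never decreased. Since $j$ has not been probed before, $(*)$ shows that exactly $y_{ij}(\gamma,v+1)$ units have been drawn from the pile. So the probe succeeds if and only if $x_{ij}>y_{ij}(\gamma,v+1)$.

*Each survival forces a success.* Suppose the token survives at $t'$ with request $j$. A node probed in an earlier turn was full at $t+1$, so by Lemma 3.2(a) and (b) it is full at $t$ under $\bar\gamma$. By (c), $j$ is not such a node.

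Again by (c), $j$ is probed at some $v\le t'$ unless the scan has already stopped. That probe succeeds, because
$$y_{ij}(\gamma,v+1)\le y_{ij}(\gamma,t'+1)<x_{ij}.$$
Thus the scan stops with a success at some $v\le t'$. The survival is visible through order $t'$, so the invariant holds for the next turn.

*Conclusion.* Each node is probed at most once. Hence, for a fixed set $A$, all nodes in $A$ are probed successfully with probability at most $\prod_{j\in A}p_j$. Surviving $k$ turns requires $k$ successes, which has probability at most $e_k(p)\le\Lambda^k/k!$. A union bound over tokens and Lemma 3.3 give the first claim.

A given product is stocked at $k$ or more nodes with probability at most $e_k(p)$, and at most $T$ products are ordered. So $\Pr(L\ge k)\le Te_k(p)$, and Lemma 3.3 gives the second claim. ∎

## 4. Tightness of the Rate

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $\Lambda\ge1$ and integer $k\ge2\Lambda$, some instance of Theorem 3.1 with a product partition has $T\le(2k/\Lambda)^{Ck}$ and $\Pr(K>k)\ge3/4$. For $1\le\Lambda\le T$, the largest possible median of $K$ under a product partition is given by (1).*

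**The block instance:** Let $J\ge2$ and $p\le1/2$, and let $N$ be a multiple of $5$. There are $J$ consecutive blocks of $N$ orders, each order with its own product and process. All inventories are independent Bernoulli($p$). Orders in block $j<J$ have ranking $j\succ j+1\succ0$, and those in block $J$ have $J\succ0$. The capacities are $c_1=\lceil pN/2\rceil$ and $c_j=\lceil5pN/4\rceil$ for $j\ge2$.

Put $\ell_0=\lceil C_0p^{-2}\ln T\rceil$ for a large constant $C_0$, and assume $N\ge5\ell_0$. Chernoff's bound and a union bound show that the following event has probability at least $1-1/T$. In every interval of $\ell\ge\ell_0$ orders within a block $j$:

- the number stocked at $j$ is within $1\%$ of $p\ell$;
- for $j<J$, the number stocked at both $j$ and $j+1$ is within $1\%$ of $p^2\ell$;
- for $j<J$, the number stocked at $j+1$ but not $j$ is within $1\%$ of $p(1-p)\ell$.

We work on this event. A node $j\ge2$ gets at most $1.01pN$ requests before block $j$. In $\alpha^1$ it gets at least $0.495pN$ from block $j-1$ and at least $0.792pN$ from the first four fifths of block $j$. So every node $j$, including node $1$, fills during the first four fifths of block $j$ under $\alpha^1$. The same holds under every later $\alpha^k$ and under $a^*$, because filling times only move earlier (Lemmas A.1 and A.2).

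Let $\sigma_j^k$ and $\tau_j$ be the orders that fill node $j$ under $\alpha^k$ and $a^*$, respectively.

**Proof of Theorem 4.1.** Take $J=k$, $p=\Lambda/k$ and $N\ge10\,\ell_0\,p^{-2}(2/p)^J$. This is possible with $T\le(2/p)^{CJ}$.

Let $G_1$ be the orders of block $1$ after $\tau_1$, so $|G_1|\ge N/5$. For $j\ge2$ let $G_j=(\tau_j,\sigma_j^{j-1}]$. In iteration $j$, every order in $G_j$ that is stocked at $j$ wrongly requests $j$.

For $j<J$, let $D_j$ count the orders in $G_j$ stocked at both $j$ and $j+1$. Their true action is $j+1$. Up to order $\tau_{j+1}$, the requests for $j+1$ in $\alpha^j$ are a subset of those in $a^*$, since $a^*\preceq\alpha^j$, and these $D_j$ requests are missing. Therefore $G_{j+1}$ contains at least $D_j$ orders stocked at $j+1$.

If $|G_j|\ge2\ell_0/p^2$, then $D_j\ge0.99p^2|G_j|\ge\ell_0$. It follows that $1.01p|G_{j+1}|\ge D_j$, and so $|G_{j+1}|\ge p|G_j|/2$. By the choice of $N$, we get $|G_j|\ge2\ell_0/p^2$ for all $j$. In particular $G_J$ contains an order stocked at $J$, so $K>J$.

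The upper bound in (1) follows from $\Lambda^k/k!\le(e\Lambda/k)^k$. For the lower bound, we may pad any instance with orders that rank $0$ first. If $\log T/\Lambda$ exceeds a large constant, apply the first claim with $k$ a small multiple of the second term of (1).

Otherwise (1) is $\Theta(\Lambda)$. Take $\lfloor\Lambda\rfloor$ unit-capacity nodes that stock everything. Take equally many orders with the ranking $1\succ2\succ\dots\succ0$, each with its own product and process. Each iteration corrects one order. ∎

## 5. Picard Iteration from a Warm Start

The empty cache is essential to Theorem 3.1.

**Theorem 5.1.** *For every $J\ge3$ there is an instance of Theorem 3.1 with a product partition, $\Lambda=1$ and $T=O(J^3\log J)$ for which the following holds with probability $1-O(1/T)$. From the empty cache, $K=O(\log J/\log\log J)$. From a cache that differs from $a^*$ in one entry, $K>J$.*

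*Proof.* Use the block instance with $p=1/J$ and $N=O(J^2\log J)$. Theorem 3.1 gives the first bound.

For the second, obtain $\alpha^0$ from $a^*$ by replacing one request for node $1$ by $0$. We claim that in $\alpha^{j-1}$, node $j$ never fills and every higher-numbered node has exactly its true requests. This holds for $j=1$.

Assume it for some $j<J$. In iteration $j$, the blocks after block $j$ act correctly, while every order of block $j$ stocked at $j$ requests $j$. Some such order comes after $\tau_j$ and is also stocked at $j+1$. So node $j+1$ receives a proper subset of its $c_{j+1}$ true requests, which proves the claim for $j+1$.

Finally, node $J$ never fills in $\alpha^{J-1}$, so $\alpha^J$ has wrong requests after $\tau_J$. ∎

A factorial rate does hold from every cache, with a larger constant and no randomness. For $a^*_t\ne0$, let $d_t$ be the remaining capacity of node $a^*_t$ just before order $t$ in the serial simulation. Put
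$$\Lambda_{\rm cap}=\sum_{t:\,a_t^*\neq0}\frac1{d_t},$$
and let $Q$ be the number of nodes whose capacity is used up during that simulation.

**Theorem 5.2.** *For a regular policy, a product partition and any initial cache, $K\le Q+k+1$ whenever $T\Lambda_{\rm cap}^k/k!<1$. In particular, $K=O(J\log(2+T/J))$.*

The proof is in Appendix A.3. For fixed $J\ge2$ the bound is tight, because the iteration can be made to run down a Fibonacci-type sequence.

**Proposition 5.3.** *For every $J\ge2$ and infinitely many $T$, there are a ranking policy, a product partition and an initial cache with $K\ge\frac J2\log_JT-J$. The cache can be the exact sample path of the same policy with one bid price changed by an arbitrarily small amount.*

*Proof.* Let $F_n=0$ for $n\le0$, let $F_1=1$, and let $F_n=F_{n-1}+F_{n-J}$ for $n\ge2$. Index nodes modulo $J$ and fix $H\ge J$. Give node $n$ capacity $F_n$ for $H-J<n\le H$. Inventory is ample, and each order has its own product and process.

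Orders arrive in blocks $n=H,H-1,\dots,2$. Block $n$ has $F_{n-1}$ orders, which earn $1+\varepsilon$ at node $n$, earn $1$ at node $n-1$, and accept no other node. In the serial simulation, nodes $n$ and $n-1$ have capacities $F_n$ and $F_{n-1}$ when block $n$ begins. The whole block goes to node $n$ and leaves it capacity $F_{n-J}$.

Suppose a cache is correct before block $n\ge3$ and sends all of block $n$ to node $n-1$. The next cache is then correct through block $n$. Orders in block $n-1$ see node $n-1$ full. They also see capacity at least $F_{n-2}$ at node $n-2$ when their block begins, so all $F_{n-2}$ of them request it. Thus the next cache has the same form with $n-1$ in place of $n$.

A bid price of $2\varepsilon$ on node $H$ produces a cache of this form with $n=H$. Hence $K\ge H-1$.

Finally, $T=\sum_{n<H}F_n\le F_{H+J-1}$. The number $\varphi=J^{2/J}$ satisfies $\varphi^{J-1}(\varphi-1)\ge2\ln J\ge1$, so $F_n\le\varphi^{n-1}$ by induction. Therefore $H-1\ge\log_\varphi T-J$. ∎

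## 6. Future Work

**Warm starts:** For large $T$, Theorem 5.2 and Proposition 5.3 differ by a factor of order $\log J$. We have not closed this gap.

**Partitions:** We do not know whether the squaring for arbitrary partitions in Theorem 3.1 is necessary.

**Other policies and placements:** Theorem 3.1 does not cover policies that respond to inventory levels above one. Assumption 1 also gives no small $\Lambda$ when each product's total stock is fixed exactly. Both cases can reveal information about a unit before it is requested, so they need a different exposure argument.

## A. Appendix

### A.1 Proof of Lemma 3.2

We use induction on moves. The request that a move withdraws is barred. At the start of a turn it is $\top$ or a node that was already full when the token's previous turn ended. Later in a turn it is an empty node.

Withdrawing a request for an empty node changes no value of $y$. Now suppose $t$ withdraws from a node that is full at $t$ under $\bar\gamma$. This changes only that node's counts at times after $t$, and the node remains full at $t$ and hence later. Adding a request only increases counts. This proves (a). It also shows that blocked options stay blocked and barred options stay barred. In particular,
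$$\text{every option ranked above }\gamma_t\text{ is barred, and hence blocked, for }t.\tag{2}$$

The number of unblocked requests for $j$ is $\min\{c_j,\sum_iy_{ij}(\gamma,T+1)\}$, which does not drop when $t$ requests $j$. Other blocked orders stay blocked. So at most one among $t$ and the previously unblocked orders is blocked after the move. That order $t'$ requests $j$ and satisfies $t'\ge t$. If $j$ is empty for $t'$, then $t'>t$ and $i(t')=i(t)$. Hence every turn terminates, and all its moves are made by orders of one product.

Part (b) holds because a blocked request cannot fill a node.

For (c), let $u\in T_i$ make the last move of the turn, and let $\gamma'$ be the profile just before that move. We first prove (c) with $\gamma'$ in place of $\gamma$.

*Case $t'=u$.* Node $j$ is not barred for $u$ but is full at $u$ under $\gamma'$. Also $\gamma'_u\ne j$, because $\gamma'_u$ is barred. All three assertions follow.

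*Case $t'>u$.* Under $\gamma'$, order $t'$ requests $j$ and is unblocked. So $j$ is not full at $t'$ under $\gamma'$ or under $\bar\gamma$. The move makes it full at $t'$ by raising $y_{ij}(\cdot,t')$ by one. Thus $t'$ takes the last unit of capacity under $\gamma'$, and $j$ is full at $t'+1$.

If $t'\notin T_i$, then $y_{ij}(\gamma',t'+1)=y_{ij}(\gamma',t')<x_{ij}$. If $t'\in T_i$, then $y_{ij}(\gamma',t'+1)=y_{ij}(\gamma',t')+1$. This is less than $x_{ij}$, since $j$ is not empty for $t'$ after the move.

Finally, no earlier move of the turn requested $j$. Such a move would have made $j$ empty for an order of $T_i$ no later than $u$, and (a) would give $y_{ij}(\gamma',t'+1)=x_{ij}$. Nor did the first move withdraw from $j$, since $j$ is not full at $t'$ under $\bar\gamma$. Every other move withdraws from the node requested by the preceding move. So $\gamma$ and $\gamma'$ have the same requests for $j$. ∎

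### A.2 Proof of Lemma 3.3

A profile $\beta$ is *justified at $t$* if every option ranked above $\beta_t$ is blocked for $t$ under $\beta$. It is *justified* if this holds at every order. By induction on $t$, the only justified profile with no blocked order is $a^*$.

**Lemma A.1.** *Let $\beta$ be justified at all orders before $t$. If $j$ is not full at $t$ under $\beta$, then for all $i$,*
$$y_{ij}(\beta,t)=\min\big\{x_{ij},\ \#\{u\in T_i:u<t,\ \beta_u\preceq_uj\}\big\}.$$
*Consequently, if $\beta\preceq\gamma$ on the orders before $t$, a node that is full at $t$ (or blocked for $t$) under $\gamma$ is also so under $\beta$.*

*Proof.* If some counted order $u$ has $\beta_u\prec_uj$, then $j$ is empty for $u$ and both sides equal $x_{ij}$. Otherwise the count equals $n_{ij}(\beta,t)$. For the consequence, either $j$ is full at $t$ under $\beta$, or the formula gives $y_{ij}(\beta,t)\ge y_{ij}(\gamma,t)$ for all $i$. ∎

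Let $\beta^{k,m}$ equal $\alpha^k$ on the orders of process $m$ and $\alpha^{k-1}$ elsewhere. If $m$ owns $t$, then $\alpha^k_t$ is the best option not blocked for $t$ under $\beta^{k,m}$. In this subsection we write the empty cache as $\alpha^0\equiv\top$, which does not affect any replay.

**Lemma A.2.** *From the empty cache, all $\alpha^k$ and $\beta^{k,m}$ are justified, and $a^*\preceq\alpha^k\preceq\beta^{k,m}\preceq\alpha^{k-1}$.*

*Proof.* Use induction on $k$ and then on $t$, and let $m$ own $t$. Every option above $\alpha_t^{k-1}$ is blocked under $\alpha^{k-1}$, and hence under $\beta^{k,m}$ by Lemma A.1. So $\alpha^k_t\preceq_t\alpha^{k-1}_t$.

The profile $\beta^{k,m}$ is justified at $t$ by definition, and Lemma A.1 transfers this to $\alpha^k$. For $m'\ne m$, the same lemma transfers justification at $t$ from $\alpha^{k-1}$ to $\beta^{k,m'}$.

Lastly, $a^*_t$ is unblocked under $a^*$, and hence under $\alpha^k$ by Lemma A.1. Therefore $a^*_t\preceq_t\alpha^k_t$. ∎

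Now consider a round of the chain process that leads from $\bar\gamma$ to $\gamma$, and suppose $\alpha^l\preceq\bar\gamma$. For a product partition put $q(t)=0$. Otherwise let $q(t)\le L$ count the nodes $j$ with $x_{i(t)j}>0$ that are empty for $t$ under $\gamma$. We show by induction on $t$ that
$$\alpha_t^{\,l+q(t)+1}\preceq_t\gamma_t .$$

Let $m$ own $t$, and write $\beta=\beta^{l+q(t)+1,m}$ and $i=i(t)$. It suffices to show that each node $j\succ_t\gamma_t$ is blocked for $t$ under $\beta$.

Suppose $j$ is not full at $t$ under $\beta$. Since $\beta\preceq\bar\gamma$, it is not full at $t$ under $\bar\gamma$. By (2) it is empty for $t$ under $\gamma$. So the first $x_{ij}$ orders $u\in T_i$ with $\gamma_u=j$ all precede $t$. Each of them satisfies $\beta_u\preceq_uj$:

- For a product partition, $\beta_u=\alpha_u^{l+1}\preceq_uj$.
- Otherwise $q(u)<q(t)$, so $\beta_u\preceq_u\alpha_u^{l+q(t)}\preceq_u\alpha_u^{l+q(u)+1}\preceq_uj$.

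By Lemma A.1, $j$ is empty for $t$ under $\beta$. This completes the induction.

So one iteration keeps up with one round for a product partition, and $L+1$ iterations do so in general. If no token survives round $k$, then $\gamma$ is justified by (2) and has no blocked order. It therefore equals $a^*$, and Lemma A.2 finishes the proof. ∎

### A.3 Proof of Theorem 5.2

Let $r_j(t)$ be the true remaining capacity of node $j$ before order $t$. For $l\ge1$, let $B_l$ be the set of orders $t$ with $a^*_t\ne0$ whose owner, in iteration $l$, sees zero capacity at $a^*_t$.

*Step 1: excess consumption.* We claim that for every product $i$, iteration $l\ge1$ and time $t$,
$$\sum_{j:\,r_j(t)>0}\big(n_{ij}(\alpha^l,t)-n_{ij}(a^*,t)\big)^+\le|B_l\cap T_i\cap[1,t)|.\tag{3}$$
Only orders of $T_i$ can raise the left side, and each raises it by at most one. Suppose $t\in T_i\setminus B_l$ raises it. Write $j=\alpha^l_t$ and $h=a^*_t$. Then $j\notin\{0,h\}$, $r_j(t)>0$ and $n_{ij}(\alpha^l,t)\ge n_{ij}(a^*,t)$. Also, either $h=0$ or $n_{ih}(\alpha^l,t)\le n_{ih}(a^*,t)$, since otherwise the term for $h$ would drop by one.

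Compare the owner's state at $t$ with the true state. The owner has no more inventory of $i$ at $j$, and if $h\neq0$ it has no less at $h$. These nodes have positive capacity in both states.

In both states, set the capacity and inventory of every other node to zero. By consistency, neither decision changes. Next raise the capacities and the inventories of $i$ at $j$ and $h$ to the larger of their two values. In each state, inventory is added only at the chosen node, so by monotonicity neither decision changes. The states now differ only in other products, but the decisions are $j\ne h$. This contradicts inventory independence and proves (3).

*Step 2: the factorial estimate.* Let $t\in B_{l+1}$ have owner $m$, and put $j=a^*_t$. The profile $\beta^{l+1,m}$ has at least $c_j$ requests for $j$ before $t$, while $a^*$ has $c_j-d_t$. On each product, $\beta^{l+1,m}$ agrees with $\alpha^l$ or with $\alpha^{l+1}$. Summing (3) over products gives
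$$d_t\le|(B_l\cup B_{l+1})\cap[1,t)|.$$
Put $b_k(t)=\big|\bigcup_{l\ge k}B_l\cap[1,t)\big|$. Every $u\in\bigcup_{l\ge k+1}B_l$ has $d_u\le b_k(u)$, so
$$b_{k+1}(t)\le\sum_{u<t,\ a^*_u\ne0}\frac{b_k(u)}{d_u}.$$
This is the discrete form of the Picard–Lindelöf inequality. Iterating from $b_1\le T$ gives
$$b_{k+1}(T+1)\le T\sum_{u_1<\dots<u_k}\frac1{d_{u_1}\cdots d_{u_k}}\le T\,\frac{\Lambda_{\rm cap}^k}{k!}<1.$$
Hence $B_l=\emptyset$ for all $l\ge k+1$.

*Step 3: convergence.* From here we certify one node per iteration, as in [1]. Let $\nu(t)\le Q$ count the nodes whose capacity is used up by orders before $t$ in the serial simulation. We show by induction on $t$ that $\alpha^l_t=a^*_t$ for all $l\ge k+1+\nu(t)$.

In iteration $l$ the owner of $t$ has the correct inventory of $i(t)$, because its earlier decisions are correct. If $\nu(t)>0$, then both $\alpha^{l-1}$ and $\alpha^l$ are correct through the last order before $t$ that exhausts a node. So the owner sees zero capacity wherever the true capacity is zero. Since $t\notin B_l$, it sees positive capacity at $a^*_t$ when $a^*_t\neq0$. By regularity it chooses $a^*_t$. Thus $K\le Q+k+1$.

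Finally, the values $d_t$ at one node are distinct positive integers. A node that serves $s$ orders therefore contributes at most $\ln(1+2s)$ to $\Lambda_{\rm cap}$. By concavity, $\Lambda_{\rm cap}\le J\ln(1+2T/J)$, and the right side also bounds $\ln T$. Since $\Lambda_{\rm cap}^k/k!\le e^{e\Lambda_{\rm cap}-k}$, any $k>e\Lambda_{\rm cap}+\ln T$ suffices. ∎
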